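# Regions of Interest Determine the Cost of Bayesian Optimization: Instance-Optimal Certified Regret for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-of-interest (ROI) methods for Bayesian optimization, such as BALLET, offer guarantees that are computed from the data and can be tighter than the worst case. We determine how tight such a guarantee can be. For every kernel, every objective in its reproducing kernel Hilbert space (RKHS) and every horizon $T$, the smallest certifiable regret is governed by an explicit design problem on the superlevel sets. At a fixed signal-to-noise ratio, one greedy algorithm attains this value on all objectives at once, up to logarithmic factors and an additive $\sigma\sqrt T$. Its competitors may be built for the objective at hand, provided their certificates hold on a norm ball larger by a universal constant. The additive term and some enlargement of the ball are both necessary. We obtain the corresponding result for sample complexity, and extend both results to a local kernel that is valid only on an unknown superlevel set. With exact evaluations, BALLET's own acquisition rule is instance optimal up to one logarithm.

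## 1 Introduction

The standard regret guarantee in Bayesian optimization (BO) has order $\sqrt{T\gamma_T}$, where $\gamma_T$ is the information gain of the whole domain. Ma and Scarlett (2026) give a matching worst-case lower bound for general kernels, up to logarithms. A given objective may be much easier, because most of the domain can be dismissed early.

Zhang et al. (2023) build BALLET on this observation. A global Gaussian process (GP) filters the domain down to an ROI, a second GP is fitted there, and the most uncertain point of the ROI is evaluated. Their analysis bounds the time until an interval for the optimal value becomes short. Such an interval is a *certificate*: a performance guarantee that the algorithm computes itself.

That work leaves three questions. What is the best certificate on a given objective? Should evaluations stay inside the ROI? And what can be proved when the two GPs have different kernels, a case that its Remark 2 places outside the rigorous analysis?

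**Our contribution.** We answer these questions for arbitrary kernels, stationary or not, with no assumption on the shape of the level sets.

- We characterize certified cumulative regret and sample complexity for each objective in finite time (Theorems 1 and 2). There is no additive term involving the dimension, the information gain or the smallest gap.
- We extend the result to two different kernels, at an additive cost independent of the horizon (Theorem 3).
- Without noise, staying inside the ROI is optimal up to a logarithm (Theorem 4). With noise, evaluating outside it beats pointwise-interval certificates polynomially, already for Matérn kernels (Proposition 1).

The main obstacle concerns cumulative regret. A competitor that knows the objective can gather information at near-optimal points almost for free. A learner that has located the optimum only to accuracy $r$ may pay $r$ for every evaluation. Lemma 3 shows that, for any kernel, this advantage is worth only a constant factor and an additive $O(\sigma^2/r)$. The Hilbert structure is essential: once kernel weights are learned, the advantage can be a factor of nearly $\sqrt T$ (Proposition 2).

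## 2 Related Work

**Filtering in Bayesian optimization.** Confidence-based filtering appears in level-set estimation (Gotovos et al., 2013) and in order-optimal kernel bandit algorithms (Salgia et al., 2021; Li and Scarlett, 2022). We use fresh data in each phase, with the fixed-design error bound of Vakili et al. (2021). Our acquisition function is the truncated variance reduction of Bogunovic et al. (2016), applied to differences of function values. Their analysis assumes submodularity, which ours does not need.

**Instance-dependent global optimization.** Bachoc et al. (2021) characterize certified Lipschitz optimization; see also Zhao (2026), and Potfer and Perchet (2026) for regret. Wang et al. (2018) obtain local minimax rates for Hölder functions with regular level sets. Shekhar and Javidi (2022) give instance-dependent bounds for Matérn kernels. These arguments rely on localized bump functions, which a general RKHS need not contain. Certificates of online performance were studied by Dann et al. (2019).

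**Experimental design in linear bandits.** Our complexity measure is a finite-horizon, norm-constrained relative of the programs of Graves and Lai (1997) and Lattimore and Szepesvári (2017). The latter also show that clearly suboptimal actions can be worth sampling.

Our sample-complexity result follows the template of Fiez et al. (2019) and its kernel extension by Camilleri et al. (2021). Designs weighted by estimated gaps were used by Wagenmaker et al. (2021). Finite-time analyses of asymptotically optimal algorithms carry additional terms depending on the dimension and gaps (e.g., Kirschner et al., 2021). For general model classes, an additional complexity term is unavoidable (Wagenmaker and Foster, 2023). Our main new step is to show that, for certified regret with a kernel, $\sigma\sqrt T$ is the only additive term needed.

## 3 Bayesian Optimization with Priced Regions of Interest

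Let $X$ be a compact metric space and $k$ a continuous kernel with $k(x,x)\le1$. Write $\|\cdot\|$ for the RKHS norm and $\phi_x=k(\cdot,x)$. The objective satisfies $\|f\|\le B$. Each evaluation adds independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ except in Theorem 4. Fix a maximizer $x^*$ and define
$$\Delta_f(x)=\max f-f(x),\qquad L_r(f)=\{x:\Delta_f(x)\le r\},\qquad \mathrm{Reg}_T(f)=\sum_{t\le T}\Delta_f(x_t).$$
We drop $f$ when it is clear. Constants $c,C$ are universal unless stated otherwise.

The algorithm that always plays $x^*$ has no regret on $f$, so a meaningful competitor must also be accountable on other objectives.

**Definition 1.** An algorithm is *$\delta$-honest* on a class $\mathcal F$ if, after $T$ rounds, it reports $U\in[0,\infty]$ with $\mathbb P_g(\mathrm{Reg}_T(g)>U)\le\delta$ for all $g\in\mathcal F$. It is *$(\epsilon,\delta)$-correct* on $\mathcal F$ if it stops after $\tau<\infty$ evaluations and returns $\hat x$ with $\mathbb P_g(\Delta_g(\hat x)>\epsilon)\le\delta$ for all $g\in\mathcal F$.

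Algorithms may be adaptive and randomized.

### 3.1 The PROVE framework

**Designs.** A design is a finite measure $n$ on $X$. For a scale $R>0$, put
$$P_n=R^{-2}I+\sigma^{-2}\int\phi_z\otimes\phi_z\,dn(z),\qquad s_n(x,y)^2=\langle\phi_x-\phi_y,P_n^{-1}(\phi_x-\phi_y)\rangle .$$
Thus $s_n(x,y)$ is the posterior standard deviation of $f(x)-f(y)$ under the prior $\mathcal{GP}(0,R^2k)$. It is a pseudometric, it decreases as $n$ grows, and
$$s_n(x,y)=\sup\Big\{h(x)-h(y):\ \frac{\|h\|^2}{R^2}+\frac1{\sigma^2}\int h^2dn\le1\Big\}.\tag{1}$$

**Definition 2.** A design is *$\epsilon$-sufficient* for $f$ if $s_n(x,x^*)\le\Delta(x)+\epsilon$ for all $x$. With infima over $\epsilon$-sufficient designs, set
$$N(f,\epsilon)=\inf_n n(X),\qquad \Gamma_T(f)=\inf_{\epsilon>0}\inf_n\Big\{T\epsilon+\int(\Delta+\epsilon)\,dn\Big\}.$$

A sufficient design resolves each superlevel set $L_r$, $r\ge\epsilon$, to accuracy of order $r$. It may place its mass anywhere.

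**Acquisition function.** Given a finite set $Z$ representing the ROI, an anchor $a\in Z$, an accuracy $r$ and a price function $c(\cdot)$, define
$$\Phi(n)=\sum_{x\in Z}\big(s_n(x,a)^2-72r^2\big)_+,\qquad \alpha(z)=\frac{\Phi(n)-\Phi(n+\delta_z)}{c(z)}.\tag{2}$$
The ROI determines which variances matter, while $z$ ranges over all of $X$.

**Algorithm 1: Priced ROI Variance Elimination (PROVE).**

In *search mode* the input is $\epsilon\le B$, and $\epsilon_0=\epsilon$. In *regret mode* the input is $T$, and $\epsilon_0=B/T$. Set $R=384B$ and $S_0=X$. For $j=0,1,\dots$, with $r=r_j=2^{1-j}B$:

1. If $r\le\epsilon_0$, halt.
2. Choose a maximal set $Z_j\subseteq S_j$ whose features are pairwise more than $r/(64B)$ apart, and an anchor $a\in Z_j$. Let $[x]$ be the point of $Z_j$ nearest to $x$ in feature distance, with ties broken in a fixed order.
3. In search mode set $c_j\equiv1$. In regret mode set $c_j(z)=\min\{r_i:i\le j,\ z\in S_i\}$.
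4. Plan without evaluating. Start from $n=0$. While $\Phi(n)>72r^2$, add a point $z$ with $\alpha(z)\ge\frac12\sup\alpha$.
5. Set $\ell_j=\lceil2^{21}\log(2|Z_j|(j+1)(j+2)/\delta)\rceil$ and $b_j=\ell_j\int c_j\,dn$. In regret mode, halt if $b_j\ge Tr$.
6. Evaluate each planned point $z_i$ exactly $\ell_j$ times, with average $\bar y_i$. Form the GP mean $\mu=\sigma^{-2}P_n^{-1}\sum_i\bar y_i\phi_{z_i}$.
7. Set $S_{j+1}=\{x\in S_j:\mu([x])\ge\max_{Z_j}\mu-3r/8\}$.

On halting in phase $j$, choose any $\hat x\in S_j$. Search mode returns it. Regret mode plays it in the remaining rounds and reports $U=\sum_{i<j}b_i+Tr_j$. If the horizon ends during step 6, regret mode reports $U=\sum_{i\le j}b_i$.

### 3.2 Theoretical analysis

Let $\kappa=1+R^2/\sigma^2$ and $\Lambda=\log(4BM/(\epsilon_0\delta))$. Here $M$ is the largest size, over $r\in[\epsilon_0,2B]$, of a subset of $L_r$ with features pairwise more than $r/(64B)$ apart. On a finite domain $M\le|X|$. For a fixed Hölder kernel on $[0,1]^d$, $\log M=O(d\log(2B/\epsilon_0))$.

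The first lemma shows that greedy planning competes with every design.

**Lemma 1.** *If $s_{n^*}(x,a)\le6r_j$ for all $x\in Z_j$, then step 4 ends with*
$$\int c_j\,dn\le2\kappa\Big(1+\log\frac{R^2|Z_j|}{r_j^2}\Big)\int c_j\,dn^*,\qquad \max_{x\in Z_j}s_n(x,a)\le12r_j.$$

The second shows that the ROIs track the true superlevel sets.

**Lemma 2.** *With probability at least $1-\delta$, every phase reached satisfies $L_{r_j/2}\subseteq S_j\subseteq L_{r_j}$. In regret mode it then also satisfies $\Delta\le c_j\le4(\Delta+r_j)$.*

PROVE therefore pays about $\Delta+r$ per evaluation, whereas $\Gamma_T$ charges only $\Delta+\epsilon$. The ratio $r/\epsilon$ can be polynomial in $T$. The key lemma removes this discrepancy.

**Lemma 3 (Exchange of designs).** *Let $n$ be $\epsilon$-sufficient and $u=\int(\Delta+\epsilon)dn$. For every $r\ge\epsilon$ and finite nonempty $Z\subseteq L_r$, there is a design $n'$ with*
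$$\max_{x\in Z}s_{n'}(x,x^*)\le3r,\qquad\int(\Delta+r)\,dn'\le34u+\frac{8\sigma^2}{r}.$$

The idea is that a sufficient design must also resolve the cheap points that it samples. This limits the number of directions in which those samples are informative to $1+4ru/\sigma^2$. These directions can then be measured inside $L_r$ at a price of $O(\sigma^2/r)$ each.

**Theorem 1 (Upper bound).** *PROVE is $(\epsilon,\delta)$-correct in search mode and $\delta$-honest in regret mode on the ball of radius $B$. For each $f$ in this ball, with probability at least $1-\delta$, the respective modes satisfy*
$$\tau\le C\kappa\Lambda^3N(f,\epsilon),\qquad \mathrm{Reg}_T(f)\le U\le C\kappa\Lambda^3\big(\Gamma_T(f)+\sigma\sqrt T\big).$$

**Theorem 2 (Lower bound).** *Fix any $R>0$, and let $\mathcal F=\{g:\|g-f\|\le2R\}$.*

*(a) Every algorithm that is $(\epsilon,\delta)$-correct on $\mathcal F$, with $0<\delta<1/4$, has $\mathbb E_f\tau\ge\frac14\log\frac1{4\delta}\,N(f,\epsilon)$.*

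*(b) If an algorithm is $\frac1{20}$-honest on $\mathcal F$ and $\mathbb P_f(U\le u)\ge\frac12$, then $u\ge\Gamma_T(f)/81$.*

Taking $R=384B$ and combining the theorems gives our main result.

**Corollary 1 (Instance optimality).** *Let $\|f\|\le B$. Consider any competitor, possibly designed with knowledge of $f$, that is $\frac1{20}$-honest on the ball of radius $769B$. If its certificate has median $u$ on $f$, then with probability at least $1-\delta$ PROVE satisfies*
$$\mathrm{Reg}_T(f)\le U\le C(1+B^2/\sigma^2)\,\Lambda^3\,(u+\sigma\sqrt T).$$
*Likewise, $\tau\le C(1+B^2/\sigma^2)\Lambda^3\,\mathbb E_f\tau'$ for the stopping time $\tau'$ of any competitor that is $(\epsilon,\frac1{20})$-correct on that ball.*

**Remark 1.** The information gain of the ROI remains an upper bound. Let $\gamma_t(S)$ be the maximum information gain of $t$ evaluations in $S$ under the prior $R^2k$. By the argument of Srinivas et al. (2010), $t$ steps of uncertainty sampling in $Z_j$ leave variances at most $2(R^2+\sigma^2)\gamma_t(L_{r_j})/t$ there. So Lemma 1 applies to a design on $Z_j$ of mass $t$ whenever $(R^2+\sigma^2)\gamma_t(L_{r_j})\le r_j^2t$. This gives a bound of the form sought by Zhang et al. (2023). Section 4 shows that it can be polynomially loose.

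### 3.3 Other variants

**Two kernels.** Let $k$ be a global kernel and $\hat k$ a local one. For $S\subseteq X$ define
$$\|h\|_S^2=\|h\|_k^2+\inf\{\|g\|_{\hat k}^2:\ g=h\text{ on }S\}.$$
The functions with finite norm form an RKHS, whose kernel we call $k_S$. For a depth $0<D\le2B$, let
$$\mathcal F(B,D)=\{f:\|f\|_{L_D(f)}\le B\}.$$
The local model is thus valid only on a set determined by the unknown objective.

Given $D$, *two-kernel PROVE* uses $k$ until the first phase with $r_j\le D$. It then fixes $S=S_j$ and uses $k_S$ from that phase on.

**Theorem 3.** *Two-kernel PROVE is $(\epsilon,\delta)$-correct, respectively $\delta$-honest, on $\mathcal F(B,D)$. Fix $f\in\mathcal F(B,D)$. Let $T_0$ be the mass of any design $n_0$ that satisfies, under the global kernel,*
$$s_{n_0}(x,x^*)\le(\Delta(x)+D/4)/8\quad\text{for all }x.$$
*Then Corollary 1 holds against competitors that are honest or correct on $\mathcal F(769B,D/8)$, with $u$ replaced by $u+BT_0$ and $\mathbb E_f\tau'$ by $\mathbb E_f\tau'+T_0$.*

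A suitable $n_0$ always exists: put enough mass on a fine net. It depends on neither $T$ nor $\epsilon$. By (1), for designs and points in $S$, the uncertainty under $k_S$ is at most that under either kernel alone.

**Exact evaluations.** For $\sigma=0$, let $\mu_t$ be the minimum-norm interpolant and $p_t(x)=\mathrm{dist}(\phi_x,\mathrm{span}\{\phi_{x_i}\}_{i\le t})$. The bounds $\mathrm{UCB},\mathrm{LCB}=\mu_t\pm Bp_t$ enclose $f$. With one kernel, BALLET evaluates a maximizer of $p_t$ on $\{\mathrm{UCB}\ge\max\mathrm{LCB}\}$. We stop it when $\max\mathrm{UCB}-\max\mathrm{LCB}\le\epsilon$.

**Theorem 4.** *Let $\|f\|\le B$ and $\epsilon\le B$. Suppose there are $m$ bounded linear functionals and a point $\hat x$ such that $\Delta_g(\hat x)\le\epsilon$ for every $g$ with $\|g\|\le9B$ that agrees with $f$ on those functionals. Then BALLET stops within $C(m+1)\log(2B/\epsilon)$ evaluations.*

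This covers every deterministic competitor that is correct on the larger ball, including those that evaluate outside the ROI or measure derivatives.

## 4 Examples

**Matérn kernels.** Let $X=[0,1]^d$, and let $k$ be a Matérn kernel with non-integer smoothness $\nu>1$. Let $N_r$ be the least number of cubes of side $r^{1/\nu}$ covering $L_r$, and let $\rho_r$ be the $\ell_\infty$ diameter of $L_r$. Put
$$a_r=\frac{N_r}{r^2}\min\Big\{1,\frac{\rho_r}{r^{1/\nu}}\Big\}^{2\nu/(\nu-1)},\qquad A(\epsilon)=\sup_{r\ge\epsilon}a_r.$$

**Proposition 1.** *For every $\|f\|\le B$ and $\epsilon\le B$, with constants depending only on $k,d,B,R,\sigma$,*
$$cA(\epsilon)-C\le N(f,\epsilon)\le C(1+A(\epsilon))\log(4B/\epsilon).$$

Here the choice of $R$, and hence the enlargement of the ball, affects only the constants.

For $\nu>2$ and a unique nondegenerate interior maximum, $\rho_r\asymp\sqrt r$. The complexity is then $\epsilon^{-\nu/(\nu-1)}$ up to logarithms. This is the exponent of Polyak and Tsybakov (1990), obtained here with a global certificate and without concavity. Certificates built from pointwise GP intervals, including BALLET's, need order $\epsilon^{-2}$ evaluations, because $t$ evaluations leave every pointwise variance at least of order $1/t$. Our design samples at distance $\epsilon^{1/(2\nu-2)}$ from $x^*$, far outside $L_\epsilon$.

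**Limits of instance optimality.** The next examples explain the form of Corollary 1.

**Proposition 2.**

*(a) If competitors need only be correct on the ball of radius $B$, then for some kernel on $m$ points every algorithm loses a factor $\Omega(m/\log m)$ in sample complexity on some objective.*

*(b) For some rank-one kernel and all large $T$, there are two objectives, each admitting an honest certificate with median $0$, such that every algorithm has expected regret $\Omega(\sigma\sqrt T)$ on one of them.*

*(c) Fix $K\ge1$ and $\sigma=1$. For every large power of two $T$, there are $T$ kernels on $2T^2$ points with the following property. Let $\mathcal F_b$ be the union of the radius-$b$ balls of all their convex combinations. Every algorithm has expected regret $\Omega_K(T/\log T)$ on some $f\in\mathcal F_1$ for which a competitor, honest on $\mathcal F_K$, has median certificate $O_K(\sqrt{T\log T})$.*

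## 5 Conclusion

For any kernel, the certifiable difficulty of an objective is the cost of resolving its superlevel sets. Filtering combined with priced variance reduction attains this cost, also when a second kernel is valid only near the top. With exact evaluations, uncertainty sampling inside the ROI suffices. With noise, the ROI should determine what is estimated, while evaluations remain free to fall anywhere.

## References

- Bachoc, Cesari, Gerchinovitz (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
- Bogunovic, Scarlett, Krause, Cevher (2016). Truncated variance reduction. arXiv:1610.07379.
- Camilleri, Katz-Samuels, Jamieson (2021). High-dimensional experimental design and kernel bandits. ICML.
- Dann, Li, Wei, Brunskill (2019). Policy certificates. ICML.
- DeVore, Petrova, Wojtaszczyk (2013). Greedy algorithms for reduced bases in Banach spaces. Constr. Approx.
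- Fiez, Jain, Jamieson, Ratliff (2019). Sequential experimental design for transductive linear bandits. NeurIPS.
- Gotovos, Casati, Hitz, Krause (2013). Active learning for level set estimation. IJCAI.
- Graves, Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- Kirschner, Lattimore, Vernade, Szepesvári (2021). Asymptotically optimal information-directed sampling. COLT.
- Lattimore, Szepesvári (2017). The end of optimism? AISTATS.
- Li, Scarlett (2022). Gaussian process bandit optimization with few batches. AISTATS.
- Ma, Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Polyak, Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm.
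- Potfer, Perchet (2026). Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748.
- Salgia, Vakili, Zhao (2021). A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. NeurIPS.
- Shekhar, Javidi (2022). Instance dependent regret analysis of kernelized bandits. ICML.
- Srinivas, Krause, Kakade, Seeger (2010). Gaussian process optimization in the bandit setting. ICML.
- Vakili, Bouziani, Jalali, Bernacchia, Shiu (2021). Optimal order simple regret for Gaussian process bandits. NeurIPS.
- Wagenmaker, Foster (2023). Instance-optimality in interactive decision making. COLT.
- Wagenmaker, Katz-Samuels, Jamieson (2021). Experimental design for regret minimization in linear bandits. AISTATS.
- Wang, Balakrishnan, Singh (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
- Zhang, Song, Bowden, Ladd, Yue, Desautels, Chen (2023). Learning regions of interest for Bayesian optimization with adaptive level-set estimation. arXiv:2307.13371.
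- Zhao (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## A Proofs

### A.1 Proof of Lemma 1

Write $r=r_j$, and let $n$ be the current plan. Put $g_x=P_n^{-1}(\phi_x-\phi_a)$ and $v_x=s_n(x,a)^2$. Then
$$v_x=g_x(x)-g_x(a)=\frac{\|g_x\|^2}{R^2}+\frac1{\sigma^2}\int g_x^2\,dn.\tag{3}$$
By the Sherman–Morrison formula and $P_n^{-1}\preceq R^2I$, adding $z$ lowers $v_x$ by
$$d_x(z)=\frac{g_x(z)^2}{\sigma^2+\langle\phi_z,P_n^{-1}\phi_z\rangle}\ge\frac{g_x(z)^2}{\kappa\sigma^2}.$$
Apply (1) for $n^*$ to $g_x$, and use (3):
$$v_x^2\le36r^2\Big(v_x+\sigma^{-2}\int g_x^2\,dn^*\Big).$$
If $v_x>72r^2$, this gives $\sigma^{-2}\int g_x^2dn^*\ge v_x$, and hence $\int d_x\,dn^*\ge v_x/\kappa$.

Since $d_x\le v_x$, the corresponding term of $\Phi$ decreases by
$$\min\{d_x(z),v_x-72r^2\}\ge d_x(z)\,(v_x-72r^2)/v_x.$$
Summing over $x$ gives $\int(\Phi(n)-\Phi(n+\delta_z))\,dn^*(z)\ge\Phi(n)/\kappa$. With $J=\int c_j\,dn^*$, the selected point therefore satisfies
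$$\Phi(n+\delta_z)\le\Phi(n)\Big(1-\frac{c_j(z)}{2\kappa J}\Big).$$

In particular, each step costs at most $2\kappa J$. Since $\Phi(0)\le4R^2|Z_j|$, the steps before the last cost at most $2\kappa J\log(R^2|Z_j|/r^2)$ in total. Prices are bounded below, so the loop ends. At that point every $v_x\le144r^2$. ∎

Some finite $n^*$ always satisfies the hypothesis, so planning always terminates.

### A.2 Proof of Lemma 2

Condition on the earlier phases, which fixes the plan. Let $\xi_i=\bar y_i-f(z_i)$; these are independent $\mathcal N(0,\sigma^2/\ell_j)$. For $x\in Z_j$,
$$(\mu-f)(x)-(\mu-f)(a)=-R^{-2}\langle g_x,f\rangle+\sigma^{-2}\sum_ig_x(z_i)\xi_i.$$
By (3) and $v_x\le144r^2$, the first term has magnitude at most $12rB/R=r/32$. The second is a centered Gaussian of variance at most $144r^2/\ell_j$. Its magnitude exceeds $r/64$ with probability at most $2e^{-\ell_j/2^{21}}$. A union bound over $x$ and $j$ gives total failure probability at most $\delta$.

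Also $|f(x)-f([x])|\le r/64$ on $S_j$. Outside the failure event, $\mu([x])-\mu(a)$ is therefore within $r/16$ of $f(x)-f(a)$ for all $x\in S_j$.

The inclusions hold for $j=0$ because $|f|\le B$. If they hold for $j$, then $x^*\in S_j$, and so
$$\Big|\max_{Z_j}\mu-\mu([x])-\Delta(x)\Big|\le r/8\qquad(x\in S_j).$$
Step 7 thus keeps every point with $\Delta\le r/4$ and removes every point with $\Delta>r/2$. This completes the induction.

For the prices, let $i\le j$ be the last index with $z\in S_i$. Then $\Delta(z)\le r_i=c_j(z)$. Either $i=j$, or $z\notin S_{i+1}$ and $\Delta(z)>r_i/4$. In both cases $c_j(z)\le4(\Delta(z)+r_j)$. ∎

### A.3 Proof of Lemma 3

Let $n_{\rm in}$ and $n_{\rm out}$ be the restrictions of $n$ to $L_r$ and its complement. Set
$$Q=P_{n_{\rm out}},\qquad\tilde\phi_z=Q^{-1/2}\phi_z,\qquad\psi_z=\tilde\phi_z-\tilde\phi_{x^*},\qquad W=\sigma^{-2}\int\tilde\phi_z\otimes\tilde\phi_z\,dn_{\rm in}.$$
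The operator $W$ is positive and trace class, and $P_n=Q^{1/2}(I+W)Q^{1/2}$. Sufficiency reads
$$\langle\psi_z,(I+W)^{-1}\psi_z\rangle\le(\Delta(z)+\epsilon)^2.\tag{4}$$
Let $V$ be the finite-dimensional span of the eigenvectors of $W$ with eigenvalue at least $1$. On the invariant subspace $V^\perp$ we have $(I+W)^{-1}\succeq I/2$. So (4) gives
$$\mathrm{dist}(\psi_x,V)^2\le8r^2\qquad(x\in L_r).\tag{5}$$

*Step 1: the dimension of $V$.* The subspace $V\cap\tilde\phi_{x^*}^\perp$ has dimension at least $\dim V-1$. Choose a basis $(e_i)$ of it that is orthonormal for $\langle\cdot,(I+W)\cdot\rangle$. Since $W\succeq I$ on $V$ and $e_i\perp\tilde\phi_{x^*}$,
$$\frac12\le\langle e_i,We_i\rangle=\sigma^{-2}\int\langle e_i,\psi_z\rangle^2\,dn_{\rm in}.$$
Bessel's inequality in the same inner product gives $\sum_i\langle e_i,\psi_z\rangle^2\le\langle\psi_z,(I+W)^{-1}\psi_z\rangle$. Using (4) and $\Delta+\epsilon\le2r$ on $L_r$,
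$$\frac{\dim V-1}2\le\sigma^{-2}\int(\Delta+\epsilon)^2dn_{\rm in}\le\frac{2ru}{\sigma^2}.$$
Thus $\dim V\le m:=1+4ru/\sigma^2$.

*Step 2: a replacement for $n_{\rm in}$.* We use a regularized form of the argument of Kiefer and Wolfowitz (1960). For a probability vector $\lambda$ on $Z$, let
$$\Sigma=\frac m{r^2}\sum_{x\in Z}\lambda_x\,\psi_x\otimes\psi_x.$$
Choose $\lambda$ to maximize $\log\det(I+\Sigma)$, and put $q_x=\langle\psi_x,(I+\Sigma)^{-1}\psi_x\rangle$. First-order optimality gives
$$\max_{x\in Z}q_x=\sum_x\lambda_xq_x=\frac{r^2}m\,\mathrm{tr}\big(\Sigma(I+\Sigma)^{-1}\big).$$
The operator $\Sigma(I+\Sigma)^{-1}$ is bounded above by both $I$ and $\Sigma$. Use the first bound for the trace over $V$, and the second, with (5), for the trace over $V^\perp$. The trace is at most $m+8m$, so $q_x\le9r^2$ on $Z$.

*Step 3: the new design.* Set
$$n'=n_{\rm out}+\frac{2m\sigma^2}{r^2}(\lambda+\delta_{x^*}).$$
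Since $\psi_x\otimes\psi_x\preceq2\tilde\phi_x\otimes\tilde\phi_x+2\tilde\phi_{x^*}\otimes\tilde\phi_{x^*}$, we have $P_{n'}\succeq Q^{1/2}(I+\Sigma)Q^{1/2}$. Hence $s_{n'}(x,x^*)^2\le q_x\le9r^2$ on $Z$.

Finally, $\Delta+r\le2\Delta$ outside $L_r$, and $\Delta+r\le2r$ inside. Therefore
$$\int(\Delta+r)\,dn'\le2u+\frac{8m\sigma^2}r=34u+\frac{8\sigma^2}r.\qquad∎$$

### A.4 Proof of Theorem 1

Work on the event of Lemma 2. There are $O(\Lambda)$ phases, $|Z_j|\le M$ and $\ell_j=O(\Lambda)$. For any design $n^*$ satisfying the hypothesis of Lemma 1,
$$b_j\le C\kappa\Lambda^2\int c_j\,dn^*.\tag{6}$$

*Search mode.* The output lies in $L_{r_j}\subseteq L_\epsilon$. In each executed phase $r_j>\epsilon$, so any $\epsilon$-sufficient design has $s_{n^*}(x,a)\le4r_j$ on $Z_j$. Sum (6) over the phases and take the infimum over such designs.

*Regret mode.* Since $\Delta\le c_j$, phase $j$ incurs regret at most $b_j$. Also $\hat x\in L_{r_j}$ at the halting phase. Thus $\mathrm{Reg}_T\le U$. The halting rules give
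$$U\le B+\sum_j\min\{b_j,Tr_j\},\tag{7}$$
where the sum runs over the phases that were planned.

Fix any $\epsilon>0$ and any $\epsilon$-sufficient design, with $u=\int(\Delta+\epsilon)dn$. If $r_j<\epsilon$, the $j$th term of (7) is at most $T\epsilon$. Otherwise, apply Lemma 3 with $Z=Z_j$. By the triangle inequality, $n'$ satisfies the hypothesis of Lemma 1. Since $c_j\le4(\Delta+r_j)$, (6) gives
$$b_j\le C\kappa\Lambda^2(u+\sigma^2/r_j).$$
Now $\min\{\sigma^2/r_j,Tr_j\}\le\sigma\sqrt T$, so every term in the sum is at most $C\kappa\Lambda^2(T\epsilon+u+\sigma\sqrt T)$. Sum over the phases, take the infimum, and absorb $B\le\kappa\sigma$. ∎

### A.5 Proof of Theorem 2

Call $h$ *$\epsilon$-decisive* if $h(x)-h(x^*)>2(\Delta(x)+\epsilon)$ for some $x$. In that case every $z$ satisfies
$$\Delta_{f+h}(z)+\Delta_{f-h}(z)\ge(f+h)(x)+(f-h)(x^*)-2f(z)>2\epsilon.\tag{8}$$

**Lemma 4.** *Let $\mathcal F\ni f$ be any class. In each case below there is a design $n$ such that $\int h^2dn>4\sigma^2$ for every $\epsilon$-decisive $h$ with $f\pm h\in\mathcal F$.*

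*(a) If an algorithm is $(\epsilon,\delta)$-correct on $\mathcal F$, with $0<\delta<1/4$ and $\mathbb E_f\tau<\infty$, one can take $n(X)=4\mathbb E_f\tau/\log\frac1{4\delta}$.*

*(b) If an algorithm is $\frac1{20}$-honest on $\mathcal F$ and $\mathbb P_f(U\le u)\ge\frac12$ with $u>0$, one can take $\epsilon=u/T$ and $\int(\Delta+\epsilon)dn\le80u$.*

*Proof.* Let $\bar n$ be the expected counting measure of an algorithm's evaluations under $f$. The chain rule for its stopped transcript gives
$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f\pm h})=\frac1{2\sigma^2}\int h^2d\bar n.$$

(a) By (8), one of the two events $\{\Delta_{f\pm h}(\hat x)>\epsilon\}$ has $\mathbb P_f$-probability at least $1/2$. Under the corresponding alternative it has probability at most $\delta$. By data processing, the divergence is at least $\frac12\log\frac1{4\delta(1-\delta)}>\frac12\log\frac1{4\delta}$. Take $n=4\bar n/\log\frac1{4\delta}$.

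(b) Abort the algorithm just before any evaluation that would make $\sum_t\Delta_f(x_t)$ exceed $u$. This rule uses the fixed function $f$ whatever the true objective is. Let $\bar n$ refer to the aborted algorithm, so that $\int\Delta\,d\bar n\le u$ and $\bar n(X)\le T$.

Let $E$ be the event that no abort occurs and $U\le u$. Honesty at $f$ gives $\mathbb P_f(E)\ge9/20$. By (8), every sequence of $T$ actions has
$$\mathrm{Reg}_T(f+h)+\mathrm{Reg}_T(f-h)>2u.$$
So for one of the signs, $E\cap\{\mathrm{Reg}_T(f\pm h)>u\}$ has $\mathbb P_f$-probability at least $9/40$. By honesty, its probability under $f\pm h$ is at most $2/40$. Pinsker's inequality yields $\int h^2d\bar n\ge4(7/40)^2\sigma^2>\sigma^2/10$. Take $n=40\bar n$. ∎

We now prove the theorem. Suppose that the design of Lemma 4 is not $\epsilon$-sufficient. Doubling a function from (1) gives an $\epsilon$-decisive $h$ with
$$\|h\|^2/R^2+\sigma^{-2}\int h^2dn\le4.$$
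Then $f\pm h\in\mathcal F$ and $\int h^2dn\le4\sigma^2$, a contradiction.

The design is therefore sufficient. This proves (a), and gives $\Gamma_T\le T\epsilon+80u=81u$ in (b). The case $u=0$ follows by letting $u\downarrow0$. ∎

### A.6 Proof of Theorem 3

Since $\|h\|_S\ge\|h\|_k$, feature norms and feature distances under $k_S$ are at most those under $k$. So $k_S$ satisfies our standing assumptions, and $\Lambda$ can be computed from $k$.

If no failure event of Lemma 2 has occurred before the switch, then $L_{D/4}\subseteq S\subseteq L_D$, and hence $\|f\|_S\le B$. The induction in Lemma 2 continues with $k_S$. This proves correctness and honesty.

Before the switch, $r_j>D$, so $n_0$ satisfies the hypothesis of Lemma 1. Each of these phases has $b_j\le C\kappa\Lambda^2T_0$ in search mode and $b_j\le C\kappa\Lambda^2BT_0$ in regret mode.

For the later phases, let $n$ be the design from Lemma 4 for the competitor and the class $\mathcal F(769B,D/8)$. We claim that $n+n_0$ is $\epsilon$-sufficient under $k_S$, for every $S$ between $L_{D/4}$ and $L_D$. Otherwise some $\epsilon$-decisive $h$ satisfies
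$$\|h\|_S^2/R^2+\sigma^{-2}\int h^2\,d(n+n_0)\le4.$$
For $z\notin S$ we have $\Delta(z)>D/4$. Applying (1) to the global kernel and $n_0$ gives
$$|h(z)-h(x^*)|\le(\Delta(z)+D/4)/4\le\Delta(z)/2.$$
Hence $\Delta_{f\pm h}(z)\ge\Delta(z)/2>D/8$, that is, $L_{D/8}(f\pm h)\subseteq S$. Also $\|f\pm h\|_S\le B+2R=769B$. Thus $f\pm h\in\mathcal F(769B,D/8)$, which contradicts Lemma 4.

Under $k_S$, the claim gives $N(f,\epsilon)\le C\,\mathbb E_f\tau'+T_0$ and $\Gamma_T\le81u+(2B+u/T)T_0$. We may assume $u\le2BT$, because PROVE always reports $U\le T\sum_jr_j\le4BT$. The phase bounds of Section A.4 complete the proof. ∎

### A.7 Proof of Theorem 4

Let $V$ be the span of $f$, $\phi_{\hat x}$ and the representers of the $m$ functionals. Put $m'=m+2$ and $R_0=6\sqrt2B$.

For $\phi_x\notin V$, choose $h\perp V$ with $\|h\|=R_0$ and $h(x)=R_0\,\mathrm{dist}(\phi_x,V)$. Then $f+h$ agrees with $f$ on the functionals and at $\hat x$, and $\|f+h\|^2\le73B^2$. The hypothesis gives $h(x)\le f(\hat x)-f(x)+\epsilon$. Thus, for all $x$,
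$$\mathrm{dist}(\phi_x,V)\le w(x):=(\Delta(x)+\epsilon)/R_0.$$

Suppose BALLET evaluates $x_i$, and let $p=p_{i-1}(x_i)$. The ROI contains $x^*$ and a maximizer of UCB. Since the algorithm has not stopped, $2Bp>\epsilon$. Moreover,
$$f(x_i)\ge\mathrm{UCB}(x_i)-2Bp\ge\mathrm{LCB}(x^*)-2Bp\ge f(x^*)-4Bp.$$
So $\Delta(x_i)+\epsilon\le6Bp$, which means $p^2\ge2w(x_i)^2$.

We finish with a determinant comparison of the kind used by DeVore et al. (2013). Let $t>m'$, and let $G$ be the Gram matrix of the vectors $\phi_{x_i}/w(x_i)$, $i\le t$. Gram–Schmidt gives $\det G\ge2^t$.

On the other hand, $\mathrm{tr}\,G\le t(R_0/\epsilon)^2$. Also, $G$ is the sum of a positive matrix of rank at most $m'$ and a positive matrix of trace at most $t$. By Weyl's inequality, its $t-m'$ smallest eigenvalues sum to at most $t$. The AM–GM inequality gives
$$2^t\le\Big(\frac{tR_0^2}{m'\epsilon^2}\Big)^{m'}\Big(\frac t{t-m'}\Big)^{t-m'}\le\Big(\frac{e\,tR_0^2}{m'\epsilon^2}\Big)^{m'}.$$
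Hence $t/m'\le C\log(2B/\epsilon)$. ∎

### A.8 Proof of Proposition 1

The Matérn RKHS is $H^{\nu+d/2}(X)$ with an equivalent norm, and this space embeds in $C^\nu(X)$. For a fixed smooth compactly supported $\chi$ and $\eta\le1$, scaling gives $\|\chi((\cdot-x)/\eta)\|\le C\eta^{-\nu}$. Write $\rho=\rho_r$. If $\rho=0$, level $r$ needs no design and $a_r=0$, so assume $\rho>0$.

*Upper bound.* In a cube $Q\subseteq X$ of side $\eta$, put mass $\sigma^2\eta^{-2\nu}$ on each point of a regular grid with $\lceil\nu\rceil^d$ points. Every $h$ admissible in (1) is at most $\eta^\nu$ in magnitude on this grid. The grid determines polynomials of degree $\lfloor\nu\rfloor$, so Taylor's theorem gives
$$\sup_Q|h|\le C\eta^\nu,\qquad\sup_Q|\nabla h|\le C\eta^{\nu-1}.$$

For $r\le4B$, we obtain $s_n(\cdot,x^*)\le r/2$ on $L_r$ as follows. Let $\eta_1=c(r/\rho)^{1/(\nu-1)}$ with $c$ small.

- If $\eta_1\ge\rho$, use one cube of side $\min\{1,\eta_1\}$ containing $L_r$, together with the gradient bound. The mass is $O(1+(\rho/r)^{2\nu/(\nu-1)})=O(1+a_r)$.
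- If $\eta_1<\rho$, then $\rho\ge c'r^{1/\nu}$. Cover $L_r$ by $O(N_r)$ cubes of side $cr^{1/\nu}$ and use the bound on $|h|$. The mass is $O(N_r/r^2)=O(a_r)$.

Sum these designs over $r=\epsilon2^i$, up to the first $r\ge2B$. The result is $\epsilon$-sufficient.

*Lower bound.* Let $n$ be $\epsilon$-sufficient and $r\ge\epsilon$, so that $s_n\le4r$ on $L_r\times L_r$. By (1), if $\|h\|\le R/2$ and $h$ varies by at least $5r$ on $L_r$, then $\int h^2dn\ge3\sigma^2/4$.

Take a smooth $\chi$ with values in $[0,1]$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $\eta=C_1r^{1/\nu}$ with $C_1$ large.

If $\rho\ge2\eta$, choose at least $\max\{2,cN_r\}$ points of $L_r$ at mutual distance at least $2\eta$. The bumps $5r\chi((\cdot-x)/\eta)$ at these points have norm at most $R/2$ and disjoint supports. Each support therefore has mass at least $c/r^2$, and $n(X)\ge ca_r$.

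If $\rho<2\eta$, then $a_r\le C(\rho/r)^{2\nu/(\nu-1)}$. Set $\eta'=C_2(r/\rho)^{1/(\nu-1)}$, which is at least $2\rho$ for large $C_2$. If $\eta'>1$, then $a_r=O(1)$. Otherwise choose $x,y\in L_r$ and a coordinate $l$ with $x_l-y_l=\rho$, and put
$$h(z)=\frac{5r}\rho(z_l-y_l)\,\chi\Big(\frac{z-y}{\eta'}\Big).$$
Then $h(x)-h(y)=5r$ and $|h|\le5r\eta'/\rho$. For large $C_2$ we also have $\|h\|\le C(r/\rho)\eta'^{\,1-\nu}\le R/2$. Hence $n(X)\ge c\rho^2/(r\eta')^2\ge c'a_r$. ∎

### A.9 Proof of Proposition 2

(a) Use the identity kernel on $\{1,\dots,m\}$, with $B=\sigma=1$, $\epsilon=1/2$ and $f=e_i$. On the unit ball, $g(i)\ge0.8$ implies that $i$ is optimal.

A competitor evaluates $i$ for $C\log m$ rounds and returns it if the mean exceeds $0.9$. Otherwise it evaluates every point $C\log m$ times and returns the empirical best. It is correct, and its expected cost on $e_i$ is $O(\log m)$.

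For uniformly random $i$, any algorithm evaluates or returns $i$ within $m/4$ rounds with probability at most $1/4+1/m$. So a correct algorithm needs $\Omega(m)$ evaluations on some $e_i$.

(b) Use $X=\{\pm1\}$, $k(x,y)=xy$ and $f(x)=\pm\theta x$ with $\theta=4\sigma/\sqrt T$. A competitor plays the maximizer of its intended objective throughout. It reports $0$ if the sample mean exceeds $2\sigma/\sqrt T$, and $\infty$ otherwise. It is $\frac1{20}$-honest on the whole RKHS, and on its intended objective it reports $0$ with probability above $0.97$.

Over the first $\lfloor T/64\rfloor$ rounds, the divergence between the two objectives is at most $1/2$. By Pinsker's inequality, the two error probabilities of any algorithm sum to at least $1/2$ in each of these rounds. Each error costs $2\theta$.

(c) Let $X$ consist of the pairs $(i,v)$, where $1\le i\le T$ and $v$ is a row of a $T\times T$ Hadamard matrix or its negative. Put
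$$\rho=C_K\sqrt{\log T/T},\qquad\chi_l(i,v)=(\mathbf 1\{i=l\}+\rho v_l)/2,$$
and use the kernels $\chi_l\otimes\chi_l$. The infimum of $\sum_l\theta_l^2/w_l$ over probability vectors $w$ is $\|\theta\|_1^2$. Therefore $\mathcal F_b=\{\sum_l\theta_l\chi_l:\|\theta\|_1\le b\}$.

A competitor built for $f=\chi_i$ plays $(i,v)$ with $v$ uniformly random. Then $2yv_l/\rho$ has mean $\theta_l$ and sub-Gaussian scale $O(K/\rho)$. For large $C_K$, the averages $\hat\theta_l$ are all within $1/8$ of their means with probability at least $19/20$.

The competitor reports $K\rho T$ if $\hat\theta_i\ge\hat\theta_l+1/4$ for all $l\ne i$, and $\infty$ otherwise. On the accuracy event, passing this test implies that $\theta_i$ is maximal, so every round has regret at most $K\rho$. On the same event the test passes for $\chi_i$. This gives the claimed honest certificate.

Now run any algorithm for $t=\lfloor1/(4\rho^2)\rfloor$ rounds. The divergence from the zero objective to $\chi_i$, averaged over $i$, is at most $t(1/T+\rho^2)/4\le1/8$. By Pinsker's inequality, the average probability under $\chi_i$ that a given round uses first coordinate $i$ is at most $1/T+1/4\le1/2$. Every other choice has regret at least $1/2$. Some $\chi_i$ therefore incurs expected regret at least $t/4$. ∎

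## B Discussions

### B.1 Computational Cost

On a finite domain, maximizing (2) and making the rank-one covariance update take $O(|X|^2)$ arithmetic operations per planned point. In regret mode, planning can end as soon as $b_j\ge Tr_j$, so a phase plans at most $T$ points. The designs of Definition 2 and Lemma 3 are never computed.

### B.2 Limitation and Future Work

- The lower bounds concern algorithms that certify their performance. An algorithm without a certificate can do better on a particular objective.
- The constants are not optimized. The smallest admissible enlargement of the ball is unknown.
- The factor $1+B^2/\sigma^2$ is large for small positive noise. Theorem 4 treats zero noise, against deterministic competitors only.
- The factor $\Lambda$ contains a log-packing number, which can be linear in the dimension.
- The kernels, $B$, $\sigma$ and the depth $D$ are given. Proposition 2(c) rules out a general extension to learned kernel weights, but narrower families may admit one.
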